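# A short proof of root-$n$ consistency in nonparametric independent component analysis

Claude

*Autonomous unpublished manuscript*

We give an elementary proof of the theorem of Samarov and Tsybakov (2004) on $\sqrt n$-consistent estimation of the directions in the independent component model. The proof completes a square and then reads the error off the rows of an eigenvalue equation. It treats the same estimator under fewer assumptions: second moments replace fourth moments, and two other hypotheses are removed. We also obtain the rate of the associated density estimator from Chebyshev's inequality, and correct the kernel condition needed for that rate.

*Keywords:* density gradient; independent component analysis; kernel estimation; root-$n$ consistency

## 1. Introduction

Suppose that we observe independent copies $X_1,\dots,X_n$ of a random vector $X$ in $\mathbb R^d$, $d\ge2$, whose density factorizes as
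$$p(x)=|\det B|\prod_{j=1}^d p_j(x^{\mathrm T}\beta_j). \tag{1}$$
Here $B=(\beta_1,\dots,\beta_d)$ is an unknown invertible matrix with columns of unit length. Each $p_j$ is an unknown univariate density such that, for some $s_j>2$ and $L_j<\infty$,
$$|p_j^{(\lfloor s_j\rfloor)}(z)-p_j^{(\lfloor s_j\rfloor)}(z')|\le L_j|z-z'|^{s_j-\lfloor s_j\rfloor},\qquad z,z'\in\mathbb R. \tag{2}$$
We write $\lfloor s\rfloor$ for the largest integer strictly below $s$. Reading it as the usual integer part would only strengthen the hypotheses.

Samarov and Tsybakov (2004), cited below as ST, estimate the $\beta_j$ from the sample covariance matrix and a kernel estimator $\hat T$ of $T=\mathrm E[\nabla p(X)\nabla p(X)^{\mathrm T}]$. Their main result, Theorem 1, says that the error is $O_p(n^{-1/2})$. They expand $\hat T$ into non-symmetric $U$-statistics of orders two and three, and control these by a projection lemma based on Hall (1988) and ten moment bounds. They then apply a perturbation expansion of Kneip and Utikal (2001) twice, once for a matrix square root and once for the directions.

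We know of no other proof under the hypotheses of ST. As they note, the general results of Samarov (1993) cover $\hat T$ under stronger conditions. Chen and Bickel (2005, 2006) and Samworth and Yuan (2012) analyse different estimators. Lepski and Rebelles (2020) study uniform risk bounds for density estimation in a bivariate version of (1). The statements here, like the theorems of ST, concern a fixed $p$.

Our proof has two steps. First, completing a square gathers the third-order part of $\hat T$ into a non-negative term. Only the mean of this term has to be bounded, and that is the mean squared error of an ordinary kernel estimator. Second, the estimated directions are eigenvectors of a matrix that is nearly diagonal in the basis $\beta_1,\dots,\beta_d$. Only its off-diagonal entries have to converge at rate $n^{-1/2}$, and no square root has to be analysed. The tools are Taylor's formula, the Markov and Chebyshev inequalities, the law of large numbers, and continuity of the roots of a polynomial.

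These devices have precedents. Linearizing a kernel functional to a second-order $U$-statistic is familiar from average derivative estimation; see Härdle and Stoker (1989), Powell *et al.* (1989) and Newey and McFadden (1994, Section 8). Our count of covariances goes back to Hoeffding (1948). Working entrywise in the coordinates of the sources is usual for estimators based on two scatter matrices; see Ilmonen *et al.* (2010) and Miettinen *et al.* (2015). Chen and Bickel (2005) found, for another method, that prewhitening can tolerate heavy tails. Our contribution is the resulting short proof and the weaker hypotheses.

Section 2 recalls the estimator, Section 3 proves the main theorem, and Section 4 treats estimation of $p$. The one lemma we need is proved in the Appendix.

## 2. The estimators and their eigenvalue equation

We first record a standard consequence of (2). If $P_z$ is the Taylor polynomial of $p_j$ at $z$ of degree $\lfloor s_j\rfloor$, then $|p_j(z+t)-P_z(t)|\le L_j|t|^{s_j}$. Hence $\int_0^1|P_z|\le1+L_j$. All norms on polynomials of a given degree are equivalent, so $p_j$ and its derivatives up to order $\lfloor s_j\rfloor$ are bounded. In particular $p_j$, $p$ and $g=\nabla p$ are bounded and Lipschitz. Being Lipschitz and integrable, $p_j$ tends to zero at $\pm\infty$.

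The method rests on the following calculation from ST. Assume $\mathrm E\|X\|^2<\infty$ and put $\Sigma=\operatorname{var}(X)$. The vector $U=B^{\mathrm T}X$ has density $f(u)=\prod_jp_j(u_j)$, so $D=B^{\mathrm T}\Sigma B$ is diagonal. By the chain rule,
$$T=\mathrm E[g(X)g(X)^{\mathrm T}]=BCB^{\mathrm T},\qquad C=(\det B)^2\int f\,\nabla f\,\nabla f^{\mathrm T}.$$
Each entry of this integral is a product of univariate integrals. For $j\ne k$, one factor of $C_{jk}$ is
$$\int p_j^2p_j'=\big[p_j^3/3\big]_{-\infty}^{\infty}=0. \tag{3}$$
Also $C_{jj}>0$, since $p_jp_j'=(p_j^2)'/2$ is continuous and not identically zero. Thus $C$ is diagonal, $T$ is positive definite, and
$$B^{-1}T\Sigma B=CD=\operatorname{diag}(\lambda_1,\dots,\lambda_d).$$
The $\lambda_j$ are also the eigenvalues of $T^{1/2}\Sigma T^{1/2}$.

Given kernels $K,K_1$ and a bandwidth $h$, define the $\mathbb R^d$-valued functions $Q$ and $q$ by
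$$Q_l(u)=K_1(u_l)\prod_{k\ne l}K(u_k),\qquad q(z)=h^{-d-1}Q(z/h),$$
and set
$$G_i=\frac1{n-1}\sum_{j:\,j\ne i}q(X_j-X_i),\qquad \hat T=\frac1n\sum_{i=1}^nG_iG_i^{\mathrm T},\qquad S=\frac1n\sum_{i=1}^n(X_i-\bar X)(X_i-\bar X)^{\mathrm T}.$$
Let $\hat W=\hat T^{1/2}S\hat T^{1/2}$ have eigenvalues $\hat\lambda_1\ge\dots\ge\hat\lambda_d$ and orthonormal eigenvectors $\hat w_1,\dots,\hat w_d$. The estimator of ST is
$$\hat\beta_j=\hat T^{1/2}\hat w_j/\|\hat T^{1/2}\hat w_j\|,$$
defined arbitrarily if the denominator vanishes. When $\hat T$ is invertible, $\hat TS=\hat T^{1/2}\hat W\hat T^{-1/2}$. Therefore $\hat TS$ has eigenvalues $\hat\lambda_1,\dots,\hat\lambda_d$, and
$$\hat TS\hat\beta_j=\hat\lambda_j\hat\beta_j. \tag{4}$$
Square roots play no further part.

**Remark 1.** Model (1) determines neither the order nor the signs of the directions. We label them so that $\lambda_1\ge\dots\ge\lambda_d$ and choose signs so that $\hat\beta_j^{\mathrm T}\beta_j\ge0$. Such a convention is implicit in ST.

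## 3. Root-$n$ consistency of the estimated directions

Fix $b>d+3$. Conditions 1–3 are those of ST.

**Condition 1.** *The bandwidth satisfies $nh^{2d+4}\to\infty$ and $nh^{2b-2}\to0$.*

**Condition 2.** *The functions $K$ and $K_1$ are bounded and vanish outside $[-1,1]$. For $l=0,\dots,\lfloor b\rfloor$,*
$$\int u^lK(u)\,\mathrm du=\mathbb 1(l=0),\qquad \int u^lK_1(u)\,\mathrm du=\mathbb 1(l=1).$$

**Condition 3.** *Relations (1) and (2) hold with $s_j\ge b$ for every $j$.*

**Condition 4.** *The eigenvalues $\lambda_1,\dots,\lambda_d$ of $T^{1/2}\Sigma T^{1/2}$ are distinct.*

**Theorem 1.** *If $\mathrm E\|X\|^2<\infty$ and Conditions 1–4 hold, then*
$$\|\hat\beta_j-\beta_j\|=O_p(n^{-1/2}),\qquad j=1,\dots,d. \tag{5}$$

This contains Theorem 1 of ST. They assume in addition that $\mathrm E\|X\|^4<\infty$, that $T$ has distinct eigenvalues, and that (3) holds. As we saw, the last assumption is automatic.

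**Lemma 1.** *Under Conditions 1–3, $\hat T=T+O_p(n^{-1/2})$.*

The proof is in the Appendix.

**Proof of Theorem 1.** By Lemma 1, $\hat T$ is invertible with probability tending to one, and we work on that event. Write
$$A=B^{-1}\hat TSB=\hat C\hat D,\qquad \hat C=B^{-1}\hat T(B^{-1})^{\mathrm T},\qquad \hat D=B^{\mathrm T}SB.$$
Lemma 1 gives $\hat C=C+O_p(n^{-1/2})$. The matrix $\hat D$ is the sample covariance matrix of the centred vectors $Y_i=B^{\mathrm T}(X_i-\mathrm EX)$, so $\hat D\to D$ in probability. For $k\ne l$, independence shows that $Y_{ik}Y_{il}$ has mean zero and finite variance $D_{kk}D_{ll}$. Hence
$$\hat D_{kl}=\frac1n\sum_{i=1}^nY_{ik}Y_{il}-\bar Y_k\bar Y_l=O_p(n^{-1/2}).$$
Each term of $A_{kl}=\sum_r\hat C_{kr}\hat D_{rl}$ has an off-diagonal factor when $k\ne l$. Consequently
$$A\xrightarrow{\ \mathrm P\ }\operatorname{diag}(\lambda_1,\dots,\lambda_d),\qquad A_{kl}=O_p(n^{-1/2})\quad(k\ne l).$$
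The $\hat\lambda_j$ are the ordered roots of the characteristic polynomial of $A$, so $\hat\lambda_j\to\lambda_j$ in probability.

Fix $j$. The vector $v=B^{-1}\hat\beta_j$ is bounded, and $Av=\hat\lambda_jv$ by (4). Row $k$ of this equation reads
$$(\hat\lambda_j-A_{kk})\,v_k=\sum_{l\ne k}A_{kl}v_l=O_p(n^{-1/2}).$$
For $k\ne j$ the factor in parentheses tends to $\lambda_j-\lambda_k\ne0$, so $v_k=O_p(n^{-1/2})$. Thus
$$\hat\beta_j=Bv=v_j\beta_j+O_p(n^{-1/2}).$$
Taking norms gives $|v_j|=1+O_p(n^{-1/2})$. The sign convention then gives $v_j=1+O_p(n^{-1/2})$, which proves (5). □

## 4. Convergence of the density estimator

ST estimate $p$ by
$$\hat p(x)=|\det\hat B|\prod_{j=1}^d\frac1{n\tilde h_j}\sum_{i=1}^n\tilde K\Big(\frac{\hat\beta_j^{\mathrm T}(X_i-x)}{\tilde h_j}\Big),\qquad \hat B=(\hat\beta_1,\dots,\hat\beta_d).$$
Let $p^*(x)$ be the same expression with the true directions, and put $s=\min_js_j$. The analysis in ST uses Rosenthal's inequality and a modulus of continuity theorem for random fields from Ibragimov and Has'minskii (1981). A standard finite net argument, using only Chebyshev's inequality, is enough. It shows moreover that estimating the directions costs only $O_p(n^{-1/2})$.

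**Condition 5.** *The kernel $\tilde K$ is Lipschitz on $\mathbb R$, vanishes outside $[-1,1]$ and has integral one. Its moments of orders $1,\dots,m$ vanish, where $m\ge\lfloor s\rfloor$.*

**Theorem 2.** *Suppose that $\mathrm E\|X\|^2<\infty$, that Conditions 3 and 5 hold, and that the $\hat\beta_j$ are any estimators satisfying (5). If $\tilde h_j\to0$ and $n\tilde h_j^{2d+4}\to\infty$ for all $j$, then for each $x$,*
$$\hat p(x)=p^*(x)+O_p(n^{-1/2}). \tag{6}$$
*In particular,*
$$\hat p(x)-p(x)=O_p(n^{-s/(2s+1)}) \tag{7}$$
*in each of the following cases:*

(i) *$\tilde h_j\asymp n^{-1/(2s_j+1)}$ and $(m+1)/(2s_j+1)\ge s/(2s+1)$ for all $j$;*

(ii) *$\tilde h_j\asymp n^{-1/(2s+1)}$ for all $j$.*

Case (i) is Theorem 2 of ST, with a weaker moment assumption and with the inequality on $m$ added. That inequality holds automatically if the $s_j$ are equal or if $m\ge\max_j\lfloor s_j\rfloor$. Without it the statement is false; see Remark 2.

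**Proof of Theorem 2.** Fix $x$ and $j$, write $\tau=\tilde h_j$, and put
$$F_n(v)=\frac1{n\tau}\sum_{i=1}^n\tilde K\Big(\frac{v^{\mathrm T}(X_i-x)}\tau\Big),\qquad R_n(v)=F_n(v)-F_n(\beta_j).$$
Fix $M>0$ and let $\mathcal B$ be the closed ball of radius $Mn^{-1/2}$ about $\beta_j$. Below, $n$ is large and the constants $c$ do not depend on $n$ or on $v\in\mathcal B$.

Write $v=\sum_kt_k\beta_k$ and $Z=\sum_{k\ne j}t_k\beta_k^{\mathrm T}(X-x)$. Then $|t_j-1|+\mathrm E|Z|\le cn^{-1/2}$. Since $Z$ is independent of $\beta_j^{\mathrm T}X$, integrating over the latter gives
$$\mathrm EF_n(v)=\frac1{t_j}\int\tilde K(u)\,\mathrm E\,p_j\Big(x^{\mathrm T}\beta_j+\frac{\tau u-Z}{t_j}\Big)\mathrm du.$$
As $p_j$ is bounded and Lipschitz, $|\mathrm ER_n(v)|\le cn^{-1/2}$.

As $\tilde K$ is Lipschitz, $R_n(v)$ is an average of independent terms bounded in absolute value by $c\tau^{-2}n^{-1/2}\|X_i-x\|$. Hence $\operatorname{var}R_n(v)\le cn^{-2}\tau^{-4}$.

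Choose a net $\mathcal N\subset\mathcal B$ of mesh $\tau^2n^{-1/2}$ with at most $c\tau^{-2d}$ points. Chebyshev's inequality and a union bound give
$$\mathrm P\Big(\max_{v\in\mathcal N}|R_n(v)-\mathrm ER_n(v)|>n^{-1/2}\Big)\le\frac{c}{n\tau^{2d+4}}\to0. \tag{8}$$
Moving $v$ to its nearest point in $\mathcal N$ changes $R_n(v)$ by at most $cn^{-1/2}\cdot n^{-1}\sum_i\|X_i-x\|$. Therefore $\sup_{\mathcal B}|R_n|=O_p(n^{-1/2})$ for each $M$. By (5), it follows that $R_n(\hat\beta_j)=O_p(n^{-1/2})$.

Finally, $F_n(\beta_j)$ is a univariate kernel estimator. Its variance is at most $c/(n\tau)$, and Taylor's formula bounds its bias, so
$$F_n(\beta_j)=p_j(x^{\mathrm T}\beta_j)+O_p\big(\tau^{\min(s_j,m+1)}+(n\tau)^{-1/2}\big). \tag{9}$$
Thus all the factors of $p^*(x)$ are $O_p(1)$. Since $|\det\hat B|=|\det B|+O_p(n^{-1/2})$, multiplication gives (6).

In cases (i) and (ii) we have $n\tau^{2d+4}\to\infty$, because $2s+1>2d+4$. In both cases the error in (9) is $O_p(n^{-s/(2s+1)})$. This gives (7). □

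**Remark 2.** Take $d=2$, $\hat B=B=I$, $x=0$ and standard normal $p_1,p_2$. Let $b=s_1=11/2$, $s_2=15/2$ and $\tilde h_j=n^{-1/(2s_j+1)}$. Choose $\tilde K$ with $m=5$ and a non-zero sixth moment; a suitable polynomial multiple of $(1-u^2)_+$ will do. All the hypotheses of Theorem 2 of ST hold, and it asserts an error of $O_p(n^{-11/24})$.

The first factor of $\hat p(0)$ is indeed $p_1(0)+O_p(n^{-11/24})$. The second has standard deviation $O(n^{-15/32})$. However, since $p_2^{(6)}(0)\ne0$, its bias has exact order $\tilde h_2^6=n^{-3/8}$. So $\hat p(0)-p(0)$ has the larger order $n^{-3/8}$.

**Remark 3.** The bound $b>d+3$ is a standing assumption in ST. The rate (7) also holds in cases (i) and (ii) for every $s>2$, provided $\mathrm E\|X\|^a<\infty$ for some $a>d(2s+1)/(2s-1)$. Use mesh $\tau^{3/2}n^{-1/2}$ and threshold $(n\tau)^{-1/2}$ in (8). In place of the variance bound, use
$$\mathrm E\Big|\frac1n\sum_i\xi_i\Big|^a\le c_an^{-a/2}\,\mathrm E|\xi_1|^a,$$
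valid for independent, identically distributed, centred $\xi_i$ and $a\ge2$ (Petrov 1995, Chapter 2). The probability in (8) is then at most $c\tau^{-3d/2}(n\tau^3)^{-a/2}\le c\tau^{a(s-1)-3d/2}$. This tends to zero because $a(s-1)>5d/3$. Hence $R_n(\hat\beta_j)=O_p((n\tau)^{-1/2})$, which together with (9) gives (7).

## Appendix. Proof of Lemma 1

By Condition 1, both $h^{b-1}$ and $(nh^{d+2})^{-1}$ are $o(n^{-1/2})$. We use three bounds, each uniform in $x\in\mathbb R^d$:
$$\mathrm E\,q(X-x)=h^{-1}\int Q(u)\,p(x+hu)\,\mathrm du=g(x)+O(h^{b-1}), \tag{10}$$
$$\mathrm E\|q(X-x)\|^2=h^{-d-2}\int\|Q(u)\|^2p(x+hu)\,\mathrm du=O(h^{-d-2}), \tag{11}$$
$$\mathrm E[q(x-X)g(X)^{\mathrm T}]=h^{-1}\int Q(u)\,(pg)(x-hu)^{\mathrm T}\,\mathrm du=O(1). \tag{12}$$
For (10), multiply the Taylor expansions of the factors in (1). This gives $p(x+hu)=P(u)+O(h^b)$ on $[-1,1]^d$, where $P$ is a polynomial of degree at most $\lfloor b\rfloor$ with $\nabla P(0)=hg(x)$. Condition 2, applied to each monomial, gives $\int QP=\nabla P(0)$. Bound (11) holds because $p$ is bounded. Bound (12) holds because $\int Q=0$ and $pg$ is Lipschitz.

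Put $g_i=g(X_i)$ and complete the square:
$$\hat T=V+V^{\mathrm T}-\frac1n\sum_{i=1}^ng_ig_i^{\mathrm T}+\frac1n\sum_{i=1}^n(G_i-g_i)(G_i-g_i)^{\mathrm T}, \tag{13}$$
where
$$V=\frac1n\sum_{i=1}^nG_ig_i^{\mathrm T}=\frac1{n(n-1)}\sum_{i\ne j}q(X_j-X_i)\,g(X_i)^{\mathrm T}.$$

Given $X_1$, the vector $G_1$ is an average of $n-1$ independent, identically distributed terms. By (10) and (11), the expected norm of the last term in (13) is therefore at most
$$\mathrm E\|G_1-g_1\|^2=O\big(h^{2b-2}+(nh^{d+2})^{-1}\big)=o(n^{-1/2}).$$
The matrices $g_ig_i^{\mathrm T}$ are independent and bounded, with mean $T$, so their average is $T+O_p(n^{-1/2})$. It remains to prove the same for $V$.

By (10), $\mathrm EV=T+O(h^{b-1})$. Fix an entry of $V$, and let $\xi_{ij}$ be the corresponding entry of $q(X_j-X_i)g(X_i)^{\mathrm T}$. The conditional means $\mathrm E(\xi_{ij}\mid X_i)$ and $\mathrm E(\xi_{ij}\mid X_j)$ are bounded uniformly in $n$, by (10) and (12) respectively. Consider the covariance of two of the $\xi_{ij}$.

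- If they share no index, it is zero.
- If they share exactly one index, they are independent given that observation, so it is $O(1)$. There are $O(n^3)$ such pairs.
- If they share both indices, it is $O(h^{-d-2})$ by (11) and the Cauchy–Schwarz inequality. There are $O(n^2)$ such pairs.

The entry of $V$ thus has variance $O(n^{-1}+n^{-2}h^{-d-2})=O(n^{-1})$. Hence $V=T+O_p(n^{-1/2})$, and (13) gives $\hat T=T+T-T+O_p(n^{-1/2})$. □
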